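# An Order-Optimal Two-Stage Method for Nonlinear Thermal Sounding of an Atmosphere with Lorentz Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**—The temperature gradient and the concentration profiles of several gases are recovered from the outgoing thermal spectrum, given on a frequency interval with error δ. The atmosphere is nonscattering and has finitely many Lorentz lines whose widths increase with depth. Its state is known in a top layer, the unknown surface radiance is analytic in frequency, and a pointwise rank condition holds. The problem is reduced to a Volterra equation of the second kind, which gives a two-stage method with a linear first stage. The second stage is either a layerwise sweep, which needs no initial approximation, or a Fejér process. The process converges geometrically from every point of an a priori set, which need not be small but is subject to explicit restrictions on the lines. For profiles of class $C^m$, the uniform error down to a fixed level above the surface is $O(\ln^{-m}(1/\delta))$. No method has a better order on this class if the class has an interior point.

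**Keywords:** ill-posed problem, thermal sounding, two-stage method, Fejér process, order-optimal error

## 1. INTRODUCTION

Thermal sounding of the atmosphere leads to a nonlinear, severely ill-posed equation
$$A(u)=f, \tag{1}$$
whose operator is defined as follows. The vertical coordinate is the pressure $p\in[p_0,p_s]$, $p_0>0$. The upward radiance $J$ at frequency $\nu$ satisfies
$$\partial_pJ=\kappa(p,\nu)\,[J-\mathcal B(\nu,T(p))],\qquad J(p_s,\nu)=J_s(\nu), \tag{2}$$
$$\kappa(p,\nu)=\sum_l\frac{2S_l(T)\,q_{g(l)}(p)\,\gamma_l(p,T)}{(\nu-\nu_l)^2+\gamma_l(p,T)^2}. \tag{3}$$
Here $T=T(p)$ is the temperature, $\mathcal B(\nu,T)=c_1\nu^3/(e^{c_2\nu/T}-1)$ is the Planck function, and $q_{g(l)}$ is the concentration of the gas to which line $l$ belongs. The sum is finite and the centers $\nu_l>0$ are distinct. The strengths $S_l$ and half-widths $\gamma_l$ are known smooth positive functions.

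The unknown is $u=(T',q_1,\dots,q_G)$, $G\ge0$. Any other gases have known concentrations. The value $A(u)$ is the restriction of $J(p_0,\cdot)$ to a compact interval $I\subset(0,\infty)$, and we are given $f_\delta$ with $\|f-f_\delta\|_{L_2(I)}\le\delta$. The surface radiance $J_s$ is not given. Fix levels $p_0<p_1<p_2<p_s$. We assume that $T(p_0)$ and the restriction of $u$ to $[p_0,p_1]$ are known, and we seek $u$ on $[p_1,p_2]$.

The problem goes back to Kaplan [1]. In practice it is solved by Chahine's relaxation [2], whose convergence was examined in special cases in [3], or by regularized Gauss–Newton iterations [4, 5]. With this application in view [6, 7], Vasin [8] studied a two-stage method in which the derivative is frozen at a point $u^0$. He proved that the iterations are strongly Fejér and that the error is order optimal. The first result requires $u^0$ to be within a distance of the order of the regularization parameter from the regularized solution. The second requires a range invariance condition on $A'$ and a source condition. Structural conditions of this kind also underlie the logarithmic rates in [9], and they are known to be hard to verify [10]. We know of no verification of them for (1)–(3), and of no earlier result on the accuracy attainable in this problem.

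We construct a two-stage method for (1)–(3) that has the Fejér property and is order optimal without these hypotheses. In their place we assume smoothness, growth of the half-widths with depth, analyticity of $J_s$, and a rank condition on a finite matrix at each level.

- Theorem 1 gives geometric convergence from every point of an a priori box. The main restriction on the box is that each line used stays on one side of a critical opacity.
- Theorem 2 gives the error $O(\ln^{-m}(1/\delta))$ for $u\in C^m$, with no box and no initial approximation.
- Theorem 3 gives the matching lower bound for all methods.

The basic step is a pair of exact identities (Lemma 1). The first is related to the complex inversion of the generalized Stieltjes transform [11], with the exponent now variable and unknown. We also use several familiar ideas: layer stripping [12], least-squares analytic continuation [13], Bielecki's exponential weight, and Fejér maps with a priori constraints [14]. The lower bound is a dimension count in the spirit of [15].

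## 2. REDUCTION TO A VOLTERRA EQUATION

Fix an integer $m\ge1$ and numbers $M>1$, $0<\sigma<1$. Hats mark the exact solution and quantities computed from it. Put
$$\dot\gamma_l=\partial_p\gamma_l+T'\partial_T\gamma_l,\qquad a_l=S_l\,q_{g(l)}/\dot\gamma_l .$$
We call $a_l$ the *opacity* of the line. It is half of the line's optical depth at its center per unit increment of $\ln\gamma_l$.

A measurable function $u$, given on an interval $[p_0,p]$ and equal to $\hat u$ on $[p_0,p_1]$, is called *admissible* if
$$|u|\le 2M,\qquad T\ge 1/(2M),\qquad \dot\gamma_l\ge1/(2M)\ \text{ for all } l.$$
Let $\Gamma$ exceed all half-widths of admissible states. Let $Z$ be the union of the segments $\{\nu_l\pm iy:\ \gamma_l(p_0,T(p_0))\le y\le\Gamma\}$. Fix a bounded open rectangle $\Omega\supset I\cup Z$ whose closure lies in $\operatorname{Re}\nu>0$. There $\mathcal B$ is holomorphic and $\partial_T\mathcal B\neq0$. Fix $\rho\in(0,1/8)$ such that the $4\rho$-neighborhoods of the segments are disjoint, lie in $\Omega$, and do not meet the real axis.

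Throughout, $J_s$ is holomorphic in $\Omega$ and real on $I$, and
$$\|\hat u\|_{C^m[p_0,p_s]}\le M,\quad \hat T\ge 1/M,\quad \hat{\dot\gamma}_l\ge1/M,\quad \hat q_g>0,\quad \sup_\Omega|J_s|\le M. \tag{4}$$
The known concentrations are positive and of class $C^m$. By (2), $f$ extends holomorphically to $\Omega\setminus Z$ and is uniformly bounded away from $Z$. Constants $C,c>0$ depend on the fixed data and bounds, but not on $\delta$, the level, or the particular states. The same applies to the words "for small $\delta$."

Fix a line $l$ and use the variables
$$y=\gamma_l(p,T(p)),\qquad \nu=\nu_l+iz .$$
Let $y_0$ correspond to $p_0$, and let $y_s=\gamma_l(p_s,\hat T(p_s))$. We write $f(z)$ for $f(\nu_l+iz)$, and $a(y)$ for $a_l$ as a function of $y$. Partial fractions in (3) give
$$\kappa\,dp=\Big(\frac{a(y)}{y-z}+r(y,z)\Big)dy .$$
The functions $r$ and $b(y,z)=\partial_y\mathcal B(\nu_l+iz,T)$ are holomorphic and bounded in the $3\rho$-neighborhood of $[y_0,\Gamma]$. For the exact solution, $a,r,b$ are of class $C^m$ in $y$. Define
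$$\tau(y,z)=\int_{y_0}^y\Big(\frac{a(y')}{y'-z}+r(y',z)\Big)dy',\qquad P(t,z)=\mathcal B(\nu_l+iz,T(p_0))+\int_{y_0}^t b\,e^{-\tau}dy .$$

For the exact solution, integration of (2) gives, for every $t\in[y_0,y_s]$,
$$f(z)=P(t,z)+\int_t^{y_s}b\,e^{-\tau}dy+V_s(z)e^{-\tau(y_s,z)}, \tag{5}$$
where $V_s=J_s-\mathcal B(\cdot,\hat T(p_s))$. Since $a$ is then Lipschitz,
$$\tau(y,z)=a(t)\int_{y_0}^y\frac{dy'}{y'-z}+\psi(y,z),\qquad |\partial_y\psi|\le C\ \text{ if } |y-z|\ge|y-t|. \tag{6}$$

Let $R_t=\{y_0-\rho\le\operatorname{Re}z\le t,\ |\operatorname{Im}z|\le\rho\}$, with positively oriented boundary.

**Lemma 1.** *Let $u=\hat u$, $p_0<p<p_s$, and $t=\gamma_l(p,T(p))$.*

*(i) If $a(t)>1$, then $T'=X_l\,(S_lq_{g(l)}-\dot\gamma_l)$ at the level $p$, where*
$$X_l=\operatorname{Re}\left[\frac{1}{2\pi i\,\partial_T\mathcal B(\nu_l+it,T(p))}\left(\oint_{\partial R_{\Gamma+\rho}}\frac{e^{\tau(t,z)}P(t,z)}{(t-z)^2}dz-\oint_{\partial R_t}\frac{e^{\tau(t,z)}f(z)}{(t-z)^2}dz\right)\right]. \tag{7}$$

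*(ii) If $a(t)<1$, then the limits $f_\pm(t)=f(t\pm i0)$ exist. If they differ, then $S_lq_{g(l)}=X_l\dot\gamma_l$ at the level $p$, where*
$$X_l=\frac1\pi\operatorname{arccot}\operatorname{Re}\frac{i\,[f_+(t)+f_-(t)-2P(t,t)]}{f_-(t)-f_+(t)}\in(0,1). \tag{8}$$

**Proof.** Write $a=a(t)$.

(i) Put $W=e^{\tau(t,z)}P(t,z)$ and $V=e^{\tau(t,z)}f-W$. Near $R_{\Gamma+\rho}$, the function $W$ is holomorphic off $[y_0,t]$, and by (5) $V$ is holomorphic off $[t,y_s]$.

Consider $V$ for $\operatorname{Re}z\le t$ and $W$ for $\operatorname{Re}z\ge t$. By (5) and (6), up to terms $O(|t-z|^a)$ they are the integrals over $[t,y_s]$ and $[y_0,t]$, respectively, of
$$b(y,z)\,e^{\tau(t,z)-\tau(y,z)}=\Big(\frac{t-z}{y-z}\Big)^{a}\,[\,b(t,t)+O(|y-z|)\,].$$
Let $\beta=b(t,t)/(a-1)$. Integrating, we obtain in these half-planes
$$V=\beta(t-z)+O(|t-z|^{1+\mu}),\qquad W=-\beta(t-z)+O(|t-z|^{1+\mu})$$
for some $\mu>0$. In particular, the last integral in (7) converges absolutely.

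Delete from $\partial R_t$ a short segment centered at $t$. Close the remaining curve by the left semicircle for $V$ and by the right semicircle for $W$. As the radius tends to zero, each semicircle contributes $\pi i\beta$. Cauchy's theorem therefore gives
$$\oint_{\partial R_t}\frac{V+W}{(t-z)^2}dz=\oint_{\partial R_{\Gamma+\rho}}\frac{W}{(t-z)^2}dz-2\pi i\beta .$$
It remains to note that $\beta=\partial_T\mathcal B\cdot T'/(S_lq_{g(l)}-\dot\gamma_l)$.

(ii) Let $z=t\pm i\eta$ with $\eta\downarrow0$. For $y>t$ we have $\tau(y,z)\to\tau^0(y)\pm\pi ia$, where $\tau^0(y)$ is the principal value of the integral defining $\tau(y,t)$. By (6), $|e^{-\tau}|\le C|y-t|^{-a}$. Dominated convergence in (5) gives
$$f_\pm(t)=P(t,t)+\chi\,e^{\mp\pi ia},\qquad \chi=\int_t^{y_s}b(y,t)e^{-\tau^0(y)}dy+V_s(t)e^{-\tau^0(y_s)}. \tag{9}$$
Hence the fraction in (8) equals $\cot\pi a$. ∎

Formulas (7) and (8) contain $u$ only through integrals over $[p_0,p]$, and they do not contain $J_s$. Once $X_l$ and $T(p)$ are known, each identity is a linear equation $E_l(\xi)=0$ for $\xi=(\xi_0,\dots,\xi_G)=u(p)$, where
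$$E_l(\xi)=\begin{cases}\xi_0-X_l\,(S_l\xi_{g(l)}-\partial_p\gamma_l-\xi_0\partial_T\gamma_l),& a_l>1,\\[2pt] S_l\xi_{g(l)}-X_l\,(\partial_p\gamma_l+\xi_0\partial_T\gamma_l),& a_l<1.\end{cases} \tag{10}$$
For a known gas, $\xi_{g(l)}$ stands for its concentration. Together these equations form a Volterra system of the second kind, provided that the following rank condition holds.

**Condition (R).** At each level $p\in[p_1,p_2]$, take the lines with $\hat a_l\ge1+\sigma$ and the lines with $\hat a_l\le1-\sigma$ and $|f_+(t)-f_-(t)|\ge\sigma$, where $t=\gamma_l(p,\hat T(p))$. For the exact solution, the vector $\hat E$ of the corresponding expressions (10) satisfies
$$|\hat E(\xi)|\ge\sigma|\xi-\hat u(p)|\qquad\text{for all }\xi .$$

Up to nonzero factors, the coefficients of $(\xi_0,\xi_{g(l)})$ in (10) at the exact solution are
$$(S_lq_{g(l)}-\partial_p\gamma_l,\ -S_lT')\ \text{ if } a_l>1,\qquad (-q_{g(l)}\partial_T\gamma_l,\ \dot\gamma_l)\ \text{ if } a_l<1 .$$
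By triangularity, continuity, and compactness, (R) holds with some $\sigma$ if at every level:

- a gas of known concentration has a line with $a_l>1$ and $S_lq_{g(l)}\ne\partial_p\gamma_l$;
- each unknown gas has either a line with $a_l<1$ and $\chi\ne0$, or a line with $a_l>1$ while $T'\neq0$.

When only the temperature is sought, the first requirement suffices, and inversions and isothermal layers are allowed. In the optically thin limit, $\chi$ becomes the usual thermal contrast $J_s-\mathcal B(\cdot,T(p))$. Some condition of this kind is needed, since an isothermal atmosphere over a black surface of the same temperature reveals nothing about its composition.

## 3. THE FIRST STAGE: CONTINUATION OF THE SPECTRUM

Let $\mathcal D=\{\nu\in\Omega:\operatorname{dist}(\nu,Z)>\rho/4\}$. Let $F_\delta$ minimize the Tikhonov functional
$$\|F-f_\delta\|^2_{L_2(I)}+\delta^2\|F\|^2_{L_2(\mathcal D)}$$
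over functions holomorphic in $\mathcal D$. Comparison with $F=f$ gives $\|F_\delta-f\|_{L_2(\mathcal D)}\le C$ and $\|F_\delta-f\|_{L_2(I)}\le C\delta$. The derivative of $F_\delta-f$ is then bounded on $I$, so $|F_\delta-f|\le C\delta^{1/2}$ there. By the two-constants theorem,
$$|F_\delta-f|\le C\delta^{\theta}\qquad\text{if }\ \rho/2\le\operatorname{dist}(\nu,Z)\le2\rho, \tag{11}$$
where $\theta>0$ depends only on $I,\Omega,Z,\rho$. Set
$$N=(\theta/4)\ln(1/\delta).$$

To reach the cut, put $\omega=(z-t\mp i\rho)/\rho$, so that the disk $|\omega|<1$ touches the cut at $t$. Expand $F_\delta=\sum c_j^\delta\omega^j$ near $\omega=0$. Fix a smooth function $\varphi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and define the polynomials
$$F_t^\pm(z)=\sum_j\varphi(j/N)\,c_j^\delta\,\omega^j .$$
This stage is linear in $f_\delta$ and does not use $m$. Its accuracy is determined by the behavior of $f$ near the cut.

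**Lemma 2.** *Assume that*
$$y_0+\sigma\le t\le y_s-\sigma,\qquad |\hat a(t)-1|\ge\sigma, \tag{12}$$
*and put $a^*=\max\{\hat a(t),1\}$. Then*
$$|f^{(m+1)}(t\pm i\eta)|\le C\eta^{-a^*},\qquad 0<\eta\le2\rho .$$

**Proof.** We omit hats and put $z=t\pm i\eta$, $\ell=\ln(1/\eta)$. By (6) and (12),
$$|e^{-\tau(y,z)}|\le C|y-z|^{-a(t)},\qquad \int_{y_0}^{y_s}|e^{-\tau}|\,dy\le C\eta^{1-a^*}. \tag{13}$$

The operator $D=\partial_y+\partial_z$ annihilates $y-z$. Hence, for $0\le k\le m$,
$$\partial_yD^k\tau=\frac{a^{(k)}(y)}{y-z}+D^kr,\qquad |D^k\tau|\le C\ell,\qquad|\partial_zD^k\tau|\le C/\eta . \tag{14}$$
Here we have used that $D^k\tau(y_0,z)$ is holomorphic and bounded near $t$. We also use the rule
$$\partial_z\int_y^{y_s}w\,dy'=\int_y^{y_s}Dw\,dy'-w(y_s,z)+w(y,z). \tag{15}$$
For $H(y,z)=\int_y^{y_s}be^{-\tau}dy'$, these relations give
$$|H|\le C\eta^{1-a^*},\qquad|\partial_zH|\le C\big(|y-z|^{-a^*}+\ell\,\eta^{1-a^*}\big). \tag{16}$$

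Take (5) with lower limit $y_0$, differentiate it $m$ times by (15), and then differentiate once more. At the endpoints $y_0$ and $y_s$, the function $e^{-\tau}$ is bounded and $\partial_y\tau$ is regular near $z=t$. By (14), all endpoint terms, including the surface term, are therefore $O(1/\eta)$. Thus
$$f^{(m+1)}=\partial_z\int_{y_0}^{y_s}\big(D^mb-b\,D^m\tau+\Pi\big)e^{-\tau}dy+O(1/\eta),$$
where $\Pi$ is a polynomial in $D^kb$ and $D^k\tau$ with $k<m$.

The term with $D^mb$ is $O(\eta^{-a^*})$ by (13) and (14). To the term with $\Pi$ we can apply (15) again, which gives $O(\ell^{m+1}\eta^{1-a^*})$. In the remaining term we integrate by parts:
$$\int_{y_0}^{y_s} b\,D^m\tau\,e^{-\tau}dy=(H\,D^m\tau)(y_0,z)+\int_{y_0}^{y_s}\Big(\frac{a^{(m)}(y)}{y-z}+D^mr\Big)H\,dy .$$
By (16), the $z$-derivative of the right-hand side is at most
$$C\ell\,\eta^{1-a^*}+C\int_{y_0}^{y_s}\Big(\frac{\eta^{1-a^*}}{|y-z|^2}+\frac{1}{|y-z|^{1+a^*}}+\frac{\ell\,\eta^{1-a^*}}{|y-z|}\Big)dy\le C\eta^{-a^*}$$
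in modulus. ∎

**Lemma 3.** *Assume (12), and let $\delta$ be small.*

*(i) If $\hat a(t)<1$, then $|F_t^\pm(t)-f_\pm(t)|\le CN^{-m}$.*

*(ii) If $\hat a(t)>1$, $\sigma\le\lambda\le\hat a(t)$, and $\hat a(t)-m-1-\lambda\le-\sigma$, then*
$$\int_0^\rho|f(t\pm i\eta)|\,\eta^{\lambda-1}d\eta\le C,\qquad \int_0^\rho|(F_t^\pm-f)(t\pm i\eta)|\,\eta^{\lambda-1}d\eta\le CN^{\hat a(t)-m-1-\lambda}.$$

**Proof.** In the disk $|\omega|<1$ we have $|\operatorname{Re}z-t|^2\le2\rho|\operatorname{Im}z|$ and $|\operatorname{Im}z|\ge\rho(1-|\omega|)$. Near $t$ we apply Lemma 2 with margin $\sigma/2$. Since $\hat a$ is Lipschitz, the first inequality allows us to replace $\hat a(\operatorname{Re}z)$ by $\hat a(t)$ in the exponent. Elsewhere in the disk the derivatives of $f$ are bounded. Hence
$$|f^{(m+1)}|\le C(1-|\omega|)^{-a^*}.$$

Write $f=\sum c_j\omega^j$, and for real $n\ge2m$ put
$$f_n=\sum_j\big[\varphi(j/(2n))-\varphi(j/n)\big]c_j\omega^j .$$
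The values of $f_n$ on the unit circle are obtained from those of $\omega^{m+1}\partial_\omega^{m+1}f$ on the circle of radius $e^{-1/n}$ by the Fourier multiplier
$$\frac{[\varphi(j/(2n))-\varphi(j/n)]\,e^{j/n}}{j(j-1)\cdots(j-m)} .$$
This is $n^{-m-1}$ times a function of $j/n$ that is supported in $[1,4]$ and bounded in $C^2$. Its convolution kernel therefore has $L_1$-norm $O(n^{-m-1})$. Since $f_n$ contains only powers $j\ge n$, the Schwarz lemma gives
$$|f_n(t\pm i\eta)|\le Cn^{a^*-m-1}e^{-n\eta/\rho},\qquad 0\le\eta\le\rho .$$

By (11), $|c_j^\delta-c_j|\le C2^je^{-4N}$. Consequently,
$$|(F_t^\pm-f)(t\pm i\eta)|\le Ce^{-2N}+C\sum_{n=N,2N,4N,\dots}n^{a^*-m-1}e^{-n\eta/\rho}.$$
Letting $\eta\to0$ proves (i). Integrating against $\eta^{\lambda-1}$ proves the second estimate in (ii). The first follows in the same way, because $f$ is a bounded polynomial plus the sum of $f_n$ over $n=2m,4m,\dots$. ∎

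## 4. THE SECOND STAGE: CONVERGENCE OF THE ITERATIONS

For an admissible trial state $u$, compute $t$, $\tau$, and $P$ from $u$. Define $X_l^\delta(u,p)$ by (7) or (8) with the following substitutions.

- In (7), replace $f$ by $F_t^\pm$ on the upper and lower halves of the right side of $R_t$, and by $F_\delta$ on the other three sides.
- In (8), replace $f_\pm(t)$ by $F_t^\pm(t)$.

Let $E_l^\delta(\xi;u,p)$ be expression (10) with this coefficient and with the trial temperature $T(p)$. If $\delta=0$, we use $f$ itself, and all terms containing $N$ below are omitted.

**Lemma 4.** *Let $u$ be admissible, $p\in[p_1,p_2]$, $t=\gamma_l(p,T(p))\in[y_0+\sigma,y_s-\sigma]$, and $0\le d\le m-\sigma$. Assume one of the following.*

*(a) On $[t-\sigma,t]$ we have $a,\hat a\ge1+\sigma$ and $a\ge\hat a-d$. Also, $\hat a_l\ge1+\sigma$ at the level $p$.*

*(b) On $[t-\sigma,t]$ we have $a,\hat a\le1-\sigma$. Also, $|f_+(t)-f_-(t)|\ge\sigma$.*

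*Put $\hat X_l=\hat T'/(S_l\hat q_{g(l)}-\hat{\dot\gamma}_l)$ in case (a) and $\hat X_l=\hat a_l$ in case (b). Then, for small $\delta$ and $\varepsilon=\sigma/2$,*
$$|X_l^\delta(u,p)-\hat X_l(p)|\le C\Delta,\qquad \Delta=\int_{p_0}^p\frac{|u-\hat u|(p')}{(p-p')^{1-\varepsilon}}\,dp'+N^{d-m}. \tag{17}$$

**Proof.** We compare the two states at equal half-widths. Let $p(y)$ and $\hat p(y)$ be their levels with half-width $y\le t$, and put
$$e(y)=|u-\hat u|(p(y))+\int_{p_0}^{p(y)}|u-\hat u|\,dp' .$$
The bound $\hat{\dot\gamma}_l\ge1/M$ gives $|\hat p(y)-p(y)|\le C|T-\hat T|(p(y))$. Since $\hat u$ is Lipschitz,
$$|a-\hat a|+|r-\hat r|+|b-\hat b|\le Ce(y),\qquad|\tau-\hat\tau|(y,z)\le C\int_{y_0}^y\frac{e(y')}{|y'-z|}dy' . \tag{18}$$
The change of variables is bi-Lipschitz, so
$$\mathcal I:=\int_{y_0}^t(t-y)^{\varepsilon-1}e(y)\,dy\le C\Delta .$$
Also $|\hat X_l(\hat p(t))-\hat X_l(p)|\le C\Delta$. By Lemma 1, it remains to compare (7) or (8) for the two states at the same $t$.

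(a) Put $1+\lambda=\max\{1+\sigma,\ \hat a(t)-d\}$. On $[y_0,t]$, both opacities are at least $1+\lambda-C(t-y)$. For $z=t\pm i\eta$ and $y\le t$ we have $\operatorname{Re}(y-z)^{-1}\le0$. Therefore
$$|e^{\tau(t,z)}|+|e^{\hat\tau(t,z)}|\le C\eta^{1+\lambda}.$$
No smoothness of the trial state is needed for this bound. Using (18) and $|y-z|\ge\eta^\varepsilon(t-y)^{1-\varepsilon}$, we also get
$$|e^{\tau(t,z)}-e^{\hat\tau(t,z)}|\le C\eta^{1+\lambda-\varepsilon}\,\mathcal I .$$
Thus the integrals over the right side of $R_t$ differ by at most
$$C\sum_\pm\int_0^\rho\Big(|F_t^\pm-f|\,\eta^{\lambda-1}+\mathcal I\,|f|\,\eta^{\lambda-\varepsilon-1}\Big)d\eta\le C(N^{d-m}+\mathcal I),$$
by Lemma 3 with margin $\sigma/2$.

The remaining parts of both contours are at distance at least $\rho$ from the cut. By (11) and (18), they contribute $O(\delta^\theta+\mathcal I)$. The factors $1/\partial_T\mathcal B$ differ by $O(\Delta)$, and the expression in parentheses in (7) is bounded for the exact solution.

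(b) For $y<t$, both $|e^{-\tau(y,t)}|$ and $|e^{-\hat\tau(y,t)}|$ are at most $C(t-y)^{\sigma-1}$. By (18) and Fubini's theorem,
$$|P(t,t)-\hat P(t,t)|\le C\int_{y_0}^t(t-y)^{\sigma-1}\Big(e(y)+\int_{y_0}^y\frac{e(y')}{t-y'}dy'\Big)dy\le C\mathcal I .$$
By Lemma 3, the boundary values in (8) change by $O(N^{-m})$. For small $\delta$ the denominator is therefore at least $\sigma/2$ in modulus. The numerator is bounded and arccot is Lipschitz, so (17) follows. ∎

Suppose that Lemma 4 applies to every line of a set $L$, and that these lines satisfy the inequality in (R) at the level $p$. Let $\xi$ minimize $|E^\delta|^2=\sum_{l\in L}E_l^\delta(\xi;u,p)^2$ over a subset of $\{|\xi|\le2M\}$ that contains $\hat u(p)$. On this subset $|E^\delta-\hat E|\le C\Delta$, and $\hat E(\hat u(p))=0$. Hence
$$\sigma|\xi-\hat u(p)|\le|\hat E(\xi)|\le|E^\delta(\xi)|+C\Delta\le|E^\delta(\hat u(p))|+C\Delta\le2C\Delta . \tag{19}$$

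Let $Q(p)=\{\xi:u_-(p)\le\xi\le u_+(p)\}$ be a priori boxes with continuous componentwise bounds. Let $Q$ be the set of measurable $u$ on $[p_0,p_s]$ that equal $\hat u$ on $[p_0,p_1]$ and satisfy $u(p)\in Q(p)$ for $p>p_1$. For a fixed set $L$ of lines, consider the process
$$u^{k+1}(p)=\operatorname*{arg\,min}_{\xi\in Q(p)}\ \sum_{l\in L}E_l^\delta(\xi;u^k,p)^2\equiv\mathcal G(u^k)(p),\qquad p_1<p\le p_2 . \tag{20}$$
Values at other levels are left unchanged. We take the minimizer of least norm, which is measurable in $p$. Each step consists of quadratures and a linear least-squares problem in $G+1$ variables at each level. The derivative of $A$ is never computed.

**Theorem 1.** *Assume (4) and the following conditions.*

*(i) The set $Q$ contains $\hat u$ and consists of admissible states.*

*(ii) Each line of $L$ has either $a_l\ge1+\sigma$ at all levels for all $u\in Q$, or $a_l\le1-\sigma$ at all levels for all $u\in Q$. For lines of the first kind, $\hat a(y)-a(y)\le m-\sigma$ wherever both are defined.*

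*(iii) All points $t=\gamma_l(p,T(p))$ with $l\in L$, $u\in Q$, $p\in[p_1,p_2]$ lie in $[y_0+\sigma,y_s-\sigma]$. For lines of the second kind, $|f_+(t)-f_-(t)|\ge\sigma$ at these points.*

*(iv) The inequality in (R) holds for the lines of $L$.*

*Then there is $\Lambda>0$ such that, for small $\delta$ and in the norm $\|v\|_\Lambda=\sup_{p\le p_2}e^{-\Lambda(p-p_0)}|v(p)|$,*
$$\|\mathcal G(u)-\hat u\|_\Lambda\le\tfrac12\|u-\hat u\|_\Lambda+CN^{-m}\qquad\text{for all }u\in Q. \tag{21}$$
*For every starting point $u^0\in Q$,*
$$\sup_{[p_1,p_2]}|u^k-\hat u|\le C\big(2^{-k}+\ln^{-m}(1/\delta)\big). \tag{22}$$
*For $\delta=0$, the operator $\mathcal G$ is $\{\hat u\}$-Fejér in this norm, and $u^k\to\hat u$ geometrically on $[p_1,p_2]$.*

**Proof.** Put $x=\|u-\hat u\|_\Lambda$. The integral in (17) is at most $C\Lambda^{-\varepsilon}e^{\Lambda(p-p_0)}x$. Fix $\Lambda$ so large that (19) gives
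$$\|\mathcal G(u)-\hat u\|_\Lambda\le x/4+CN^{d-m}.$$
By (ii) and (18), we may take $d=\min\{m-\sigma,\,Cx\}$.

If $x\le1/\ln N$, then $N^d\le C$. If $x>1/\ln N$, then $CN^{d-m}\le CN^{-\sigma}\le x/4$ for large $N$. In both cases (21) holds. Since $\mathcal G(Q)\subset Q$, iterating (21) gives (22). ∎

The last requirement in (ii) is automatic when $m\ge\max\hat a_l-1$. The error reaches the order $\ln^{-m}(1/\delta)$ after $O(\ln\ln(1/\delta))$ steps, and further steps do not spoil it.

## 5. ERROR ESTIMATION AND ORDER OPTIMALITY

Let $\mathcal K$ be the class of pairs $(\hat u,J_s)$ that have the prescribed top layer and satisfy (4) and (R). On this class the box can be dispensed with, and the lines can be selected during the computation.

Take $0<h\le N^{-m}$ and nodes $p^j=p_1+jh<p_2$. Start with $u=\hat u$ on $[p_0,p_1]$. Suppose that $u$ has been constructed on $[p_0,p^j]$. Let $L_j$ consist of the lines for which the trial state at $p^j$ satisfies either

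- $a_l\ge1+\sigma/2$, or
- $a_l\le1-\sigma/2$ and $|F_t^+(t)-F_t^-(t)|\ge\sigma/2$.

On $(p^j,\min\{p^j+h,p_2\}]$, set $u$ equal to
$$\xi^j\in\operatorname*{arg\,min}_{|\xi|\le M}\ \sum_{l\in L_j}E_l^\delta(\xi;u,p^j)^2 . \tag{23}$$
Denote the result of this sweep by $u_\delta$.

**Theorem 2.** *Let $m\ge1$. For small $\delta$, all $(\hat u,J_s)\in\mathcal K$, and all $f_\delta$ with $\|f_\delta-f\|_{L_2(I)}\le\delta$, the sweep (23) is well defined and*
$$\sup_{[p_1,p_2]}|u_\delta-\hat u|\le C\ln^{-m}(1/\delta).$$

**Proof.** We show by induction on $j$ that
$$|u-\hat u|(p)\le C_1N^{-m}e^{\Lambda(p-p_0)},\qquad p\le p^j, \tag{24}$$
with $C_1$ and $\Lambda$ chosen below. For $j=0$ the left-hand side is zero.

Assume (24). For small $\delta$ the state $u$ is admissible. By (18), for every line,
$$|a(y)-\hat a(y)|\le C_2N^{-m}\quad(y\le t),\qquad|t-\gamma_l(p^j,\hat T(p^j))|\le C_2N^{-m},$$
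where $C_2$ depends on $C_1$ and $\Lambda$.

Use these bounds, the Lipschitz continuity of $\hat a$, and Lemma 3(i). They show that, for small $\delta$, each line of $L_j$ satisfies the hypotheses of Lemma 4 with $d=C_2N^{-m}$ and with some margin $\sigma_1>0$ in place of $\sigma$. This margin does not depend on $C_1$ or $\Lambda$. For small $\delta$ we also have $N^d\le2$.

Near points where $\hat a\le1-\sigma$, Lemma 2 implies $|f'(t\pm i\eta)|\le C\ln(1/\eta)$. Hence $f_\pm$ are uniformly Hölder continuous there. Together with Lemma 3(i), this shows that for small $\delta$ the set $L_j$ contains every line listed in (R) at the level $p^j$. Adding equations preserves the inequality in (R), so (19) applies. It gives
$$|\xi^j-\hat u(p^j)|\le C_3\Lambda^{-\sigma_1/2}C_1N^{-m}e^{\Lambda(p^j-p_0)}+C_3N^{-m},$$
where $C_3$ does not depend on $C_1$ or $\Lambda$.

On the next cell, $\hat u$ varies by at most $Mh\le MN^{-m}$. Choose $\Lambda$ so that $C_3\Lambda^{-\sigma_1/2}\le1/2$, and put $C_1=2(C_3+M)$. Then (24) extends to the next cell. ∎

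**Theorem 3.** *Suppose that $\mathcal K$ contains a pair satisfying (4) and (R) with some constants $M'<M$ and $\sigma'>\sigma$. Then, for small $\delta$, every map $\mathcal R$ from $L_2(I)$ to functions on $[p_1,p_2]$ satisfies*
$$\sup_{(\hat u,J_s)\in\mathcal K}\ \ \sup_{\|f_\delta-f\|\le\delta}\ \ \sup_{[p_1,p_2]}|\mathcal R(f_\delta)-\hat u|\ \ge\ c\ln^{-m}(1/\delta).$$
*The same bound holds for each component of $u$ separately.*

**Proof.** Let $(\bar u,J_s)$ be the given pair and $\mathbf e$ a coordinate vector. Take $\zeta\in C_0^\infty(0,1)$ with $\max|\zeta|=1$. For $x\in\mathbb R^n$ with $\max_j|x_j|=1$, put
$$u_x(p)=\bar u(p)+c_0n^{-m}\,\mathbf e\sum_{j=0}^{n-1}x_j\,\zeta\Big(n\frac{p-p_1}{p_2-p_1}-j\Big).$$
Then $\|u_x-\bar u\|_{C^m}\le Cc_0$.

The opacities depend continuously on $u\in C^1$, uniformly in the level. Where $|a_l-1|\ge\sigma$, so do the coefficients of (10). Where $a_l\le1-\sigma$, so do the jumps $f_+-f_-$, by (6) and (9). Hence, for a small fixed $c_0$ and all $n$, the pairs $(u_x,J_s)$ belong to $\mathcal K$.

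Their spectra are holomorphic and uniformly bounded in a fixed neighborhood of $I$. Each spectrum is therefore within $Ce^{-cn}$ of its orthogonal projection in $L_2(I)$ onto the polynomials of degree at most $n-2$. This projection is a continuous map from the sphere $\max|x_j|=1$ to $\mathbb R^{n-1}$. By the Borsuk–Ulam theorem, it takes equal values at some $x$ and $-x$. Thus
$$\|A(u_x)-A(u_{-x})\|_{L_2(I)}\le Ce^{-cn},\qquad\sup_{[p_1,p_2]}|u_x-u_{-x}|=2c_0n^{-m}.$$
Take the least $n$ with $Ce^{-cn}\le\delta$. The data $f_\delta=A(u_x)$ are compatible with both states, so $\mathcal R$ errs by at least $c_0n^{-m}$ on one of them. ∎

**Corollary.** *If the spectra of two pairs $(u,J_s)$ and $(\tilde u,\tilde J_s)$ in $\mathcal K$ differ by at most a small $\delta$ in $L_2(I)$, then*
$$\sup_{[p_1,p_2]}|u-\tilde u|\le C\ln^{-m}(1/\delta).$$
*Under the hypothesis of Theorem 3, this estimate is sharp in order and the sweep (23) is order optimal on $\mathcal K$.*

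Indeed, by Theorem 2 the sweep applied to one of the spectra approximates both states. Sharpness follows from the pair constructed in the proof of Theorem 3.

**Remark 1.** In [8], the first stage produces a regularized nonlinear equation, and the second solves it with a frozen derivative. Here all the instability is confined to the linear first stage, and what is frozen during a step is the integral term of a Volterra equation. This is why the region of convergence in Theorem 1 does not shrink as $\delta\to0$. Process (20) differs from the modified Gauss–Newton process of [8], and we make no claim about the convergence of the latter for (1)–(3).

**Remark 2.** The proofs use the poles of the Lorentz profile. Doppler broadening, pressure shifts, scattering, and reflection by the surface are not covered. The estimates concern the limit $\delta\to0$, and we have not evaluated the constants for any particular instrument.
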